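\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Di}{\,\mathrm{d}}
\newcommand{\CP}{C_{\mathrm{P}}}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Consistency for\\ Sampling From the Wasserstein Barycenter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This note gives a short proof of the main result of Daaloul, Le Gouic, Liandrat and
Tournus, according to which almost minimizers of a penalized multimarginal functional
yield measures close to the Wasserstein barycenter. We compare the penalized functional
directly with the barycenter functional by the Cauchy--Schwarz inequality. Under the same
assumptions, this improves the dependence of the squared error on the penalization
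strength $\alpha$ from $1/\sqrt{\alpha}$ to $1/\alpha$.
\end{abstract}

\section{Introduction}

The Wasserstein barycenter of \citet{AC} is an average of probability measures that
respects the geometry of $\RR^d$. It can be obtained from an optimal coupling of the
measures being averaged. In order to sample from it, \citet{DLLT} replace the marginal
constraints on this coupling by a $\chi^2$ penalization of strength $\alpha$, and follow
the gradient flow of the resulting functional $F^\alpha$.

Their main result (Proposition~2 in their paper) justifies this relaxation. Under a
Poincar\'e inequality and a variance inequality, a coupling that minimizes $F^\alpha$ up
to $\varepsilon$ yields a measure whose squared Wasserstein distance to the barycenter is
$O(\varepsilon+1/\sqrt{\alpha})$. Their proof, the only one we know of, passes through a
third measure, the barycenter of the marginals of the coupling. It compares the costs of
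three couplings, and uses the nonnegative curvature of the Wasserstein space to carry the
variance inequality over to the perturbed marginals. It also calls on the existence of a
minimizer of $F^\alpha$, and on the fact that a Poincar\'e inequality with constant $\CP$
implies the transportation inequality $W_2^2\le 4\CP\chi^2$.

Transportation inequalities of this kind are due to \citet{Jourdain} on the line and to
\citet{Ding} and \citet{Ledoux} in general; \citet{Liu} obtained a better constant by
semigroup interpolation. We do not assume this result, and recover it by applying the
Poincar\'e inequality to one Kantorovich potential. The devices we use have appeared in
other problems. \citet{FGJ} derive transportation inequalities from the formula for the
gradient of an optimal potential, and \citet[Appendix~B]{MBNW} bound the variance of such
a potential with the Poincar\'e inequality. \citet[Appendix~C.1]{TBN} combine convexity
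with the Cauchy--Schwarz and Poincar\'e inequalities in the same order as we do, for the
sliced Wasserstein distance. Absorbing the error on the marginals into the penalization is
a standard step for penalty methods; \citet[Theorem~13]{CMN} use it for multimarginal
transport with Wasserstein penalties.

\paragraph{Contributions.}
We show that the result of \citet{DLLT} follows from a single comparison: up to a factor
$1+4\CP/\alpha$, the functional $F^\alpha$ dominates the barycenter functional. The
variance inequality is then applied once, to the original measures. The proof needs no
auxiliary barycenter, no perturbed variance inequality, no curvature and no minimizer of
$F^\alpha$. It gives the stronger bound $O(\varepsilon+1/\alpha)$ with explicit constants.

\paragraph{Organization.}
Section~\ref{sect:bary} recalls the two formulations of the barycenter problem. The result
is stated in Section~\ref{sect:result} and discussed in Section~\ref{sect:conclusion}.
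Appendix~\ref{sect:proofs} contains the complete proof.

\paragraph{Notation.}
We write $P_2(\RR^d)$ for the probability measures on $\RR^d$ with a finite second moment,
$\Pi(\mu_1,\dots,\mu_n)$ for the couplings of $\mu_1,\dots,\mu_n$, and $S_\#\mu$ for the
image of $\mu$ under a map $S$. The marginals of $\gamma\in P_2((\RR^d)^n)$ are
$\gamma_1,\dots,\gamma_n$. A measure is assumed to have a Lebesgue density only when we
call it absolutely continuous.

\section{Wasserstein barycenters}
\label{sect:bary}

The Wasserstein distance on $P_2(\RR^d)$ is given by
\[
  W_2^2(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int|x-y|^2\Di\pi(x,y).
\]
Finitely supported measures are dense for this distance \citep[Theorem~6.18]{Villani}.

Fix absolutely continuous measures $\mu_1,\dots,\mu_n\in P_2(\RR^d)$ and positive weights
$\lambda_1,\dots,\lambda_n$ with sum $1$. Set $T(x)=\sum\lambda_ix_i$ for
$x\in(\RR^d)^n$, and
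\[
  B(\nu)=\sum\lambda_iW_2^2(\mu_i,\nu),\qquad
  G(\gamma)=\int\sum\lambda_i|x_i-T(x)|^2\Di\gamma(x).
\]
The barycenter $b$ is the minimizer of $B$ over $P_2(\RR^d)$. By \citet{AC}, it is related
to the minimizer $\gamma^\star$ of $G$ over $\Pi(\mu_1,\dots,\mu_n)$ through
\begin{equation}\label{eq:AC}
  b=T_\#\gamma^\star,\qquad B(b)=G(\gamma^\star)=:\sigma^2 .
\end{equation}

\section{Consistency of the penalized problem}
\label{sect:result}

\subsection{Definition of the problem}

Let $\chi^2_\mu(\rho)=\int(\frac{\mathrm d\rho}{\mathrm d\mu}-1)^2\Di\mu$ when
$\rho\ll\mu$, and $\chi^2_\mu(\rho)=+\infty$ otherwise. For $\alpha>0$, the penalized
functional is
\[
  F^\alpha(\gamma)=G(\gamma)+\alpha\sum\lambda_i\chi^2_{\mu_i}(\gamma_i),
  \qquad\gamma\in P_2((\RR^d)^n).
\]
We work under the two assumptions of \citet{DLLT}. An absolutely continuous measure $\mu$
satisfies the \emph{Poincar\'e inequality} with constant $\CP>0$ if
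\begin{equation}\label{eq:poincare}
  \Var_\mu(f)\le\CP\int|\nabla f|^2\Di\mu
\end{equation}
for every bounded Lipschitz function $f$.\footnote{\citet{DLLT} write
$\|f\|^2_{L^2(\mu)}$ on the left, where $f$ must be understood to be centered. They allow
all Lipschitz $f\in L^2(\mu)$; we only need the bounded ones.} The measure
$\sum\lambda_i\delta_{\mu_i}$ satisfies the \emph{variance inequality} with constant $k>0$
if
\begin{equation}\label{eq:variance}
  kW_2^2(\nu,b)\le B(\nu)-B(b)\qquad\text{for all }\nu\in P_2(\RR^d).
\end{equation}

\subsection{Error bound}

\begin{proposition}\label{prop:main}
Assume that each $\mu_i$ satisfies \eqref{eq:poincare} and that \eqref{eq:variance} holds.
Let $\alpha>0$ and $\varepsilon\ge0$. If $\gamma\in P_2((\RR^d)^n)$ is such that
$F^\alpha(\gamma)-\inf F^\alpha\le\varepsilon$, then
\begin{equation}\label{eq:main}
  kW_2^2(T_\#\gamma,T_\#\gamma^\star)
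  \le\varepsilon+\frac{4\CP(\sigma^2+\varepsilon)}{\alpha}.
\end{equation}
In particular, when $\alpha\ge1$ and $\varepsilon\le1$,
\begin{equation}\label{eq:original}
  \frac k4W_2^2(T_\#\gamma,T_\#\gamma^\star)\le\varepsilon+\frac{C}{\sqrt\alpha}
  \qquad\text{with }C=\CP(1+\sigma^2).
\end{equation}
\end{proposition}

Inequality \eqref{eq:original} is Proposition~2 of \citet{DLLT}. As in their statement,
the constant $C$ depends on $\sigma^2$ and $\CP$ alone.

\section{Conclusion}
\label{sect:conclusion}

We have derived the consistency of the penalized problem from a direct comparison of
$F^\alpha$ with $B$. The gain in the rate has a simple cause. The original proof first
shows that $\sum\lambda_iW_2^2(\gamma_i,\mu_i)=O(1/\alpha)$, and then pays the square root
of this quantity in cross terms. We keep the cost and the penalization together, so that
the penalization absorbs the cross terms. We do not know whether the rate $1/\alpha$ in
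\eqref{eq:main} is optimal for exact minimizers. The convergence of the sampling algorithm
itself, which \citet{DLLT} leave open, is not addressed here.

\appendix

\section{Proofs}
\label{sect:proofs}

\subsection{Kantorovich duality}

We use the following textbook case of Kantorovich duality. Let $\mu\in P_2(\RR^d)$ be
absolutely continuous and let $\nu$ be a probability measure with finite support $Y$. Then
there is $g:Y\to\RR$ such that the potential $f(x)=\min_{y\in Y}\{|x-y|^2-g(y)\}$
satisfies
\begin{equation}\label{eq:duality}
  W_2^2(\mu,\nu)=\int f\Di\mu+\int g\Di\nu=\frac14\int|\nabla f|^2\Di\mu .
\end{equation}

For completeness, here is the classical argument \citep[see][]{AHA}. The middle expression
is a continuous function $\Phi$ of $g\in\RR^Y$, unchanged when a constant is added to $g$.
If $\max g=0$, then $\Phi(g)\le\int\max_{y\in Y}|x-y|^2\Di\mu(x)+\int g\Di\nu$, which
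tends to $-\infty$ with $\min g$. Hence $\Phi$ has a maximizer $g$. Outside finitely many
hyperplanes, the minimum defining $f(x)$ is attained at a single point $S(x)\in Y$, and
$\nabla f(x)=2(x-S(x))$. Differentiating $\Phi$ in the coordinate $g(y)$, by dominated
convergence, gives $\nu(\{y\})=\mu(S=y)$. Thus $S_\#\mu=\nu$, and
$\Phi(g)=\int|x-S(x)|^2\Di\mu\ge W_2^2(\mu,\nu)$. Integrating $f(x)+g(y)\le|x-y|^2$
against the couplings of $\mu$ and $\nu$ gives the reverse inequality.

\subsection{Proof of Proposition~\ref{prop:main}}

\subsubsection{Outline}

The variance inequality reduces the problem to an upper bound on $B(T_\#\gamma)$. The cost
$G(\gamma)$ controls the distances from $T_\#\gamma$ to the $\gamma_i$, so we only need
the price of replacing $\gamma_i$ by $\mu_i$.

\begin{lemma}\label{lem:replace}
Let $\mu\in P_2(\RR^d)$ be absolutely continuous and satisfy \eqref{eq:poincare}. For all
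$\rho,\nu\in P_2(\RR^d)$,
\[
  W_2(\mu,\nu)\le W_2(\rho,\nu)+2\sqrt{\CP\,\chi^2_\mu(\rho)} .
\]
\end{lemma}

By the triangle inequality, this is equivalent to the transportation inequality
$W_2^2(\mu,\rho)\le4\CP\chi^2_\mu(\rho)$. A reader who takes that inequality as known, as
\citet{DLLT} do, needs only the second of the two proofs below.

\subsubsection{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:replace}}]
We may assume that $\chi^2_\mu(\rho)<\infty$ and, by density, that $\nu$ has finite
support. Write $w=W_2(\mu,\nu)$ and $v=W_2(\rho,\nu)$, and take $f,g$ as in
\eqref{eq:duality}. The function $f$ is locally Lipschitz and grows like $|x|^2$, so
$\min(f,M)$ is bounded and Lipschitz for every $M$. Applying \eqref{eq:poincare} to this
truncation and letting $M\to\infty$, we get from Fatou's lemma
\[
  \Var_\mu(f)\le\CP\int|\nabla f|^2\Di\mu=4\CP w^2 .
\]
Since $f(x)+g(y)\le|x-y|^2$, we also have $\int f\Di\rho+\int g\Di\nu\le v^2$. Subtracting
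this from \eqref{eq:duality} and using the Cauchy--Schwarz inequality,
\[
  w^2-v^2\le\int f\Di(\mu-\rho)
  =\int\Big(f-\int f\Di\mu\Big)\Big(1-\frac{\mathrm d\rho}{\mathrm d\mu}\Big)\Di\mu
  \le2w\sqrt{\CP\,\chi^2_\mu(\rho)} .
\]
If $w=0$ there is nothing to prove. Otherwise, divide by $w+v\ge w$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:main}}]
Let $\nu=T_\#\gamma$. By Lemma~\ref{lem:replace} and the Cauchy--Schwarz inequality in
$\RR^2$,
\[
  W_2^2(\mu_i,\nu)\le\Big(1+\frac{4\CP}{\alpha}\Big)
  \Big(W_2^2(\gamma_i,\nu)+\alpha\chi^2_{\mu_i}(\gamma_i)\Big).
\]
Under $\gamma$, the pair $(x_i,T(x))$ is a coupling of $\gamma_i$ and $\nu$, so
$W_2^2(\gamma_i,\nu)\le\int|x_i-T(x)|^2\Di\gamma$. Summing with the weights $\lambda_i$
gives the comparison
\[
  B(T_\#\gamma)\le\Big(1+\frac{4\CP}{\alpha}\Big)F^\alpha(\gamma).
\]
The penalization vanishes at $\gamma^\star$, so
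$F^\alpha(\gamma)\le F^\alpha(\gamma^\star)+\varepsilon=\sigma^2+\varepsilon$. By
\eqref{eq:AC} and \eqref{eq:variance},
\[
  kW_2^2(T_\#\gamma,T_\#\gamma^\star)
  \le\Big(1+\frac{4\CP}{\alpha}\Big)(\sigma^2+\varepsilon)-\sigma^2
  =\varepsilon+\frac{4\CP(\sigma^2+\varepsilon)}{\alpha}.
\]
This is \eqref{eq:main}. When $\varepsilon\le1\le\alpha$, dividing by $4$ and using
$1/\alpha\le1/\sqrt\alpha$ gives \eqref{eq:original}.
\end{proof}

\end{document}
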